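# Tuned Random Features: Sharp Complexity Bounds and Minimax Rates on Fourier–Lebesgue Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuned random features (TRF) learn a predictor together with the spectral density of its kernel, regularising the density through a meta-kernel. The existing convergence analysis needs an eigenvalue condition, and regularisation parameters that decay more slowly than $N^{-1/10}$ (Lipschitz loss) or $N^{-1/6}$ (quadratic loss), where $N$ is the sample size. We determine the Rademacher complexity of TRF with no eigenvalue condition. With $D$ features, our bounds match within $O(\sqrt{\log D})$ for every meta-kernel. They match within constants for the RBF meta-kernel and bounded inputs in fixed dimension. In that case, for comparable regularisation parameters and a meta-kernel ridge of at most $D^{-1/2}$, the exact threshold for vanishing complexity is $N^{-2/3}$. We then prove finite-sample oracle inequalities. For regression with bounded data and a Matérn reference kernel, suitably tuned and clipped TRF attains the minimax rate, without logarithms, on Fourier–Lebesgue balls of smoothness $s$ and exponent $p$. The RBF meta-kernel does so for $s>d/2$ and $4/3\le p\le2$, using $o(N)$ features. A polynomial meta-kernel does so for $1\le p\le2$ and integer $s>d(1-1/p)$, given a bounded input density when $p>1$. For $p<2$ these rates are polynomially faster than those of any estimator linear in the labels.

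## 1 Introduction

The accuracy of a kernel method depends on its kernel, which is usually chosen before training. Random Fourier features (Rahimi and Recht 2007) represent a translation-invariant kernel by a sample of frequencies. Reweighting the frequencies changes the kernel, so the choice of kernel can become part of training.

Tuned random features (Shilton et al. 2022) do this in one problem, which is convex for convex losses. A parameter $\lambda$ regularises the predictor. A parameter $\Lambda$ regularises the frequency weights, whose size is measured by fitting them with a meta-kernel $\kappa$ at ridge level $\gamma$. The main theorem of Shilton et al. is a Rademacher complexity bound, from which they deduce convergence as $N,D\to\infty$. It requires heavy regularisation and few features, and it gives no rate for the excess risk. In particular, it does not show that tuning the kernel helps.

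In this paper we replace that bound with a two-sided one (Theorem 1) and give a finite-sample form of convergence to optimal kernel selection (Theorem 2). We then prove a fast-rate inequality for bounded regression with any meta-kernel (Theorem 3). On the classes described in the abstract, it shows that TRF is minimax optimal, whereas linear estimators are not when $p<2$ (Theorems 4 and 5).

The main idea is to use the positivity of the frequency weights. Positivity lets us control the weights by testing them against majorants in the meta-kernel space, so the small eigenvalues of the penalty never enter.

### 1.1 Notation

Training pairs $(\mathbf x_n,y_n)$, $n\le N$, are i.i.d., and inputs lie in the unit ball of $\mathbb R^d$. We write $P$ for the population mean and $P_N$ for the sample mean, with $L^2$ norms $\|\cdot\|_P$ and $\|\cdot\|_N$. The mean over frequencies $\omega_1,\dots,\omega_D$ is $P_D$. Vectors of length $D$ are treated as functions on these frequencies. The $\sigma_n$ are independent random signs, and
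$$\mathcal R_N(\mathcal W)=\mathbb E_\sigma\sup_{f\in\mathcal W}P_N[\sigma f].$$

The real reproducing kernel Hilbert space of $\kappa$ is $\mathcal H_\kappa$, with norm $\|\cdot\|_\kappa$, and $\kappa_\omega=\kappa(\cdot,\omega)$. The RBF meta-kernel is $\exp(-|\omega-\omega'|^2/2l^2)$. We put $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and call $Q_j=j+[-\frac12,\frac12)^d$, $j\in\mathbb Z^d$, the *cells*. Truncation to $[-1,1]$ is written $\operatorname{clip}$.

Constants in $\lesssim$ and $\asymp$, and those written $C$, may depend on fixed quantities: $d$, $l$, the exponents, the reference density and any assumed density bound. They never depend on $N,D,\lambda,\Lambda,\gamma$ or the radius $R$ below.

## 2 Background: Random Fourier Features

Let $\hat\rho>0$ be the spectral probability density of a reference kernel. Unless the frequencies are said to be fixed, they are drawn i.i.d. from $\hat\rho$, independently of the data. For $\varphi\in L^1(\mathbb R^d;\mathbb C)$ and $a\in\mathbb C^D$, define
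$$f^\varphi(\mathbf x)=\operatorname{Re}\int\varphi(\omega)e^{\mathrm i\omega^{\mathrm T}\mathbf x}d\omega,\qquad f_a(\mathbf x)=\operatorname{Re}P_D[a\,e^{\mathrm i\omega^{\mathrm T}\mathbf x}],\qquad V(\varphi)=\int\frac{|\varphi|^2}{\hat\rho}.$$
The functions $f^\varphi$ with $V(\varphi)<\infty$ form the Hilbert space of the reference kernel. With $a_i=\varphi(\omega_i)/\hat\rho(\omega_i)$, the function $f_a$ is unbiased for $f^\varphi$, and
$$\mathbb E\,(f_a(\mathbf x)-f^\varphi(\mathbf x))^2\le V(\varphi)/D\quad\text{for every }\mathbf x.\tag{1}$$

For a fixed kernel, random feature ridge regression attains optimal rates under Hilbert space smoothness conditions (Rudi and Rosasco 2017; Wang 2026). We consider the Fourier–Lebesgue balls
$$\mathcal B_p^s=\{f^\varphi:\|\langle\omega\rangle^s\varphi\|_{L^p}\le1\},\qquad 1\le p\le2,\quad s>d(1-1/p).$$
The condition on $s$ ensures that $\varphi\in L^1$. The case $p=2$ is a Sobolev ball, and $p=s=1$ is the class of Barron (1993).

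### 2.1 Spectral Kernel Selection

Frequency weights can be learned with a Euclidean penalty (Băzăvan, Li, and Sminchisescu 2012) or by alignment (Sinha and Duchi 2016). Related Rademacher bounds are given by Cortes, Mohri, and Rostamizadeh (2010) and Maurer and Pontil (2012). It is known that penalising kernel weights induces a non-Hilbertian norm on the predictor (Micchelli and Pontil 2005), which is the origin of the exponent $4/3$ below.

Kloft and Blanchard (2011) and Suzuki (2011) prove fast rates for $\ell_p$ multiple kernel learning under uncorrelatedness or incoherence conditions. Fourier features at nearby frequencies are almost collinear, and we use no such condition. Li and Lin (2025) prove gains from learning a kernel's eigenvalues when its eigenfunctions are given.

The closest rate for non-Hilbertian random feature learning that we know of is due to Chen, Long, and Wu (2023). For general features they obtain squared error of order $N^{-1/2}$, up to logarithms, on spaces $\mathcal F_{p,\pi}$. At $p=4/3$ this takes about $N$ features. For Fourier features and $\pi\propto\langle\omega\rangle^{-4s}$, the unit ball of $\mathcal F_{4/3,\pi}$ is a multiple of $\mathcal B^s_{4/3}$. On this class, for $s>d/2$, we obtain $N^{-(4s+d)/(4s+3d)}$ with $o(N)$ features. Unlike them, we do not control the dependence on $d$.

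The minimax exponents, and the failure of linear estimators for $p<2$, are classical in sequence models (Donoho, Liu, and MacGibbon 1990; Donoho and Johnstone 1998). For $p=1$, see Siegel and Xu (2021) on entropy and Ma and Yang (2026) on estimation by deep networks. Our contribution on these classes is that TRF attains the optimal exponents.

## 3 Tuned Random Features

We recall the method of Shilton et al. (2022), taking real parts of predictions. Their weight vector is $\mathbf w=a^*/\sqrt D$. For $\lambda,\Lambda,\gamma>0$, let
$$\boldsymbol\Gamma=[\kappa(\omega_i,\omega_j)]_{i,j},\qquad \mathbf H_\gamma=(\boldsymbol\Gamma+\gamma D\mathbf I)^{-1}\boldsymbol\Gamma(\boldsymbol\Gamma+\gamma D\mathbf I)^{-1},$$
$$\Omega(a)=\inf_{u>0}\ \lambda P_D\big[|a|^2/u\big]+\Lambda(u-1)^{\mathrm T}\mathbf H_\gamma(u-1).$$
TRF returns $\tilde f=f_{\tilde a}+\tilde b$, where $(\tilde a,\tilde b)$ is a minimiser, assumed measurably chosen, of
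$$\boxed{P_N\,\ell(f_a(\mathbf x)+b,y)+\tfrac12\Omega(a).}\tag{2}$$
The relevant hypothesis class is $\mathcal W_R=\{f_a:\Omega(a)\le\lambda R\}$. If $\ell\ge0$, comparison with $(a,b)=(0,0)$ shows that $f_{\tilde a}\in\mathcal W_R$ for $R=2P_N\ell(0,y)/\lambda$. A bias with $|b|\le b_0$ adds at most $b_0/\sqrt N$ to the complexity.

The penalty $\Omega$ is meant to approximate selection among all spectral densities $(1+g)\hat\rho$. Taking the default density ratio to be exactly $1$, that ideal penalty is
$$\Omega_\infty(\varphi)=\inf_{g\in\mathcal H_\kappa,\ 1+g>0}\ \lambda\int\frac{|\varphi|^2}{(1+g)\hat\rho}+\Lambda\|g\|_\kappa^2.$$

Shilton et al. prove that $\mathcal R_N\le\sqrt{R/N}+e_DR/\sqrt N$ for a finite-valued sequence $e_D$. They assume that $(\lambda/\Lambda)\Delta_{\min}^{-1/2}$ has a finite limit, where $\Delta_{\min}$ is the least eigenvalue of $\mathbf H_\gamma$. Their schedules bound $\lambda$ from below in terms of $N$ and from above in terms of $D$. Together these bounds force $D=O(N^{1/6})$ for polynomial meta-kernel spectra, and $D=O(\log N)$ for exponential spectra.

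## 4 Theoretical Analysis

We begin with the regulariser, then treat complexity, and finally rates of convergence. All theorems are proved in the supplementary material below.

### 4.1 Properties of the TRF Regulariser

For $h\in\mathcal H_\kappa$ and $v\in\mathbb R^D$, define
$$Th=P_D[h(\omega)\kappa_\omega],\qquad Av=(T+\gamma)^{-1}P_D[v\kappa_\omega],\qquad |h|_\gamma=\|(T+\gamma)h\|_\kappa.$$
We say that $h\in\mathcal H_\kappa$ *majorises* $v$ if $h(\omega_i)\ge v_i$ for every $i$.

**Lemma 1.** *We have*
$$v^{\mathrm T}\mathbf H_\gamma v=\|Av\|_\kappa^2,\qquad P_D[vh]=\langle(T+\gamma)h,Av\rangle_\kappa,\qquad\|Ah\|_\kappa\le\|h\|_\kappa.\tag{3}$$
*If $\Omega(a)\le t$, $\zeta\in\mathbb C^D$, and $h$ majorises $|\zeta|^2$, then*
$$\boxed{(P_D|a\zeta|)^2\le\frac t\lambda\Big(P_Dh+\sqrt{t/\Lambda}\;|h|_\gamma\Big).}\tag{4}$$

*Proof.* Let $\Phi:\mathcal H_\kappa\to\mathbb R^D$ be evaluation at the frequencies. Then $T=\Phi^*\Phi/D$, $\boldsymbol\Gamma=\Phi\Phi^*$ and $A=\Phi^*(\boldsymbol\Gamma+\gamma D\mathbf I)^{-1}$, which gives the first identity. The second is the reproducing property. The inequality follows from $Ah=(T+\gamma)^{-1}Th$.

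For any $u>0$, Cauchy–Schwarz and (3) give
$$(P_D|a\zeta|)^2\le P_D[|a|^2/u]\,P_D[uh]\le P_D[|a|^2/u]\big(P_Dh+\|A(u-1)\|_\kappa|h|_\gamma\big).$$
Now let $u$ approach the infimum defining $\Omega(a)$. ∎

Taking $u=1+g$ and using (3), we also see that the coefficients in (1) satisfy
$$\mathbb E\,\Omega(a)\le\Omega_\infty(\varphi).\tag{5}$$

### 4.2 Convergence and Complexity

Let $q_j$ be the fraction of frequencies in $Q_j$, and let $J$ be the number of occupied cells. Define
$$\chi=\|q\|_2+\gamma\sqrt J,\qquad \mathcal M(B)=\inf\{P_Dh+B|h|_\gamma:\ h\text{ majorises }1\},$$
with $\inf\emptyset=\infty$.

**Theorem 1.** *Fix any inputs and frequencies, and any $R,\lambda,\Lambda,\gamma>0$. Put $B=\sqrt{R\lambda/\Lambda}$.*

*(a) For every meta-kernel,*
$$\frac13\sqrt{\frac{R\,\mathcal M(B)}N}\le\mathcal R_N(\mathcal W_R)\le2\sqrt{\frac{R\,\mathcal M(B)\log(4D)}N}.$$

*(b) For the RBF meta-kernel, with constants depending only on $d$ and $l$,*
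$$\boxed{\mathcal R_N(\mathcal W_R)\asymp\sqrt{\frac{R\,(1+B\chi)}N}.}$$

Thus the true growth in $R$ is $R^{3/4}$. Part (a) also covers singular $\mathbf H_\gamma$, which occurs for polynomial meta-kernels once $D$ is large.

To read off the schedule in (b), let $\gamma^2D\le1$ and $R\asymp1/\lambda$. Then $q_0\le\chi\le2$, and for i.i.d. frequencies $q_0\to\int_{Q_0}\hat\rho>0$. Hence, almost surely for all large $D$,
$$\mathcal R_N(\mathcal W_R)\asymp(\lambda N)^{-1/2}+(\lambda^2\Lambda N^2)^{-1/4}.$$
When $\Lambda\asymp\lambda$, the complexity vanishes **if and only if** $\lambda N^{2/3}\to\infty$.

| | Shilton et al. (2022) | Theorem 1(b), $\gamma^2D\le1$ |
|---|---|---|
| Eigenvalue condition | Required | None |
| Growth in $R$ | At most $R$ | Exactly $R^{3/4}$ |
| Schedule $\lambda\asymp\Lambda\asymp N^{-\phi}$ | $\phi<1/10$ or $\phi<1/6$ suffices | Complexity vanishes iff $\phi<2/3$ |
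| Upper limit on $D$ | $O(N^{1/6})$ or less | None |

### 4.3 Convergence as $N,D\to\infty$

The next result compares TRF with the best kernel and predictor in the ideal problem. Write $Q(f)=P\ell(f(\mathbf x),y)$.

**Theorem 2.** *Use the RBF meta-kernel and restrict (2) to $|b|\le b_0$. Let $\ell\ge0$ be $L$-Lipschitz in its first argument, with $Q(0)<\infty$. Then*
$$\begin{aligned}\mathbb E\,Q(\tilde f)\le{}&\inf_{\varphi,\ |b|\le b_0}\Big\{Q(f^\varphi+b)+\tfrac12\Omega_\infty(\varphi)+L\sqrt{V(\varphi)/D}\Big\}\\&+C\Big(\frac{L^2}{\lambda N}+\frac{L^4\,\mathbb E\chi^2}{\lambda^2\Lambda N^2}\Big)+\frac{2Lb_0}{\sqrt N}.\end{aligned}$$
*For $\ell(t,y)=\frac12(t-y)^2$ and $|y|\le1$, the same bound holds for $\operatorname{clip}\tilde f$, with $L=2$ and with $V(\varphi)/2D$ in place of $L\sqrt{V(\varphi)/D}$.*

Suppose that $\gamma^2D\le1$, $\lambda\to0$, $\lambda N\to\infty$, $\lambda^2\Lambda N^2\to\infty$ and $D\to\infty$. Since $\Omega_\infty\le\lambda V$, the expected risk is then asymptotically at most the best risk in the reference space. No relation between $N$ and $D$ is needed.

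### 4.4 Fast Convergence for the Quadratic Loss

From here on, $\ell(t,y)=\frac12(t-y)^2$, $|y|\le1$, the bias is unrestricted, and $f^\star=\mathbb E[y\mid\mathbf x]$. Theorem 1 measured the cost of majorising the constant $1$. Fast rates follow from the cost of majorising the indicators of high frequencies.

**Theorem 3.** *Fix any meta-kernel, any frequencies and any $\lambda,\Lambda,\gamma>0$. Let $\eta\in(0,1]$ and $\psi(x)=\max(x^{-\eta},x^{-1/\eta})$. Let $N\ge3$, choose $F_0$ with $\log N\le F_0^d\le N$, and put $\varepsilon=F_0^d/N$. For $F\in\{1,2,4,\dots\}$ define*
$$c(F)=\inf\Big\{\frac{(P_Dh)^2}\varepsilon+\frac{|h|_\gamma^2}\Lambda:\ h\text{ majorises }\mathbb 1_{\langle\omega\rangle\ge F}\Big\},$$
$$t_0=\varepsilon+\sup_F\frac{c(F)}{\lambda^2N^2\,\psi(F/F_0)^4}.$$
*Then, with $C$ depending only on $d$ and $\eta$,*
$$\mathbb E\|\operatorname{clip}\tilde f-f^\star\|_P^2\le2\inf_{a,b}\big\{\|f_a+b-f^\star\|_P^2+\Omega(a)\big\}+Ct_0.$$

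The remainder $t_0$ does not depend on the data distribution.

### 4.5 Minimax Rates

For $1\le p\le2$ and $s>d(1-1/p)$, set
$$\alpha=s+\frac dp-\frac d2,\qquad F_0=N^{1/(2s+2d/p)},\qquad\varepsilon=\frac{F_0^d}N=N^{-2\alpha/(2\alpha+d)}.\tag{6}$$

**Theorem 4.** *Let $\hat\rho\asymp\langle\omega\rangle^{-\beta}$, as for a Matérn kernel, and let $D\ge\varepsilon^{-\beta/(2s)}$. Assume one of the following.*

*(a) The meta-kernel is RBF, $4/3\le p\le2$, $s>d/2$ and $\beta=2s$. The parameters satisfy $\lambda=F_0^{-2s}$, $\Lambda=1/N$ and $\gamma^2D\le\lambda$.*

*(b) The meta-kernel is $(1+\omega^{\mathrm T}\omega')^{2s}$ with $s$ an integer, and $\beta>8s+d$. The parameters satisfy $\lambda=F_0^{-2s-d}$, $\Lambda=\varepsilon$ and $\gamma\le1$. If $p>1$, the inputs have a bounded density.*

*Then, uniformly over $f^\star\in\mathcal B_p^s$,*
$$\boxed{\mathbb E\|\operatorname{clip}\tilde f-f^\star\|_P^2\lesssim N^{-2\alpha/(2\alpha+d)}.}$$

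In case (a), $\lceil1/\varepsilon\rceil=o(N)$ features suffice, and the input distribution on the ball is arbitrary.

Call an estimator *linear* if it has the form $\sum_ny_ng_n(\cdot)$, where the $g_n$ may depend on all the inputs and on independent randomness. Examples are kernel and random feature ridge regression, with any kernel and ridge chosen without the labels. Clipping and label-dependent tuning fall outside this definition. The next theorem transfers the classical lower bounds to our setting.

**Theorem 5.** *Let $1\le p\le2$ and $s>d(1-1/p)$. Let $\mathbf x$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$ and $y\in\{-1,1\}$. Over $f^\star\in\mathcal B_p^s$, every estimator has worst-case expected squared error $\gtrsim N^{-2\alpha/(2\alpha+d)}$. Every linear estimator has worst-case expected squared error $\gtrsim N^{-2s/(2s+d)}$.*

So Theorem 4 is optimal up to constants. Relative to linear estimators, TRF gains the equivalent of $d/p-d/2$ derivatives:

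| Meta-kernel | Class | Clipped TRF (minimax) | Lower bound for linear estimators |
|---|---|---|---|
| RBF | $\mathcal B^s_{4/3}$, $s>d/2$ | $N^{-(4s+d)/(4s+3d)}$ | $N^{-2s/(2s+d)}$ |
| $(1+\omega^{\mathrm T}\omega')^2$ | $\mathcal B^1_1$ | $N^{-(d+2)/(2d+2)}$ | $N^{-2/(d+2)}$ |

## 5 Training Considerations

The training procedure of Shilton et al. enforces $u\ge1$. If this constraint is put into the definition of $\Omega$, inequality (4) still holds. Theorems 1(b), 3 and 4 are then unchanged, since all the weights constructed in their proofs satisfy $u\ge1$. Theorem 2 holds with $g\ge0$ in the definition of $\Omega_\infty$.

The parameters in Theorem 4 depend on $s$ and $p$, and we do not study their selection from data. In case (b), our sufficient number of features is a power of $N$ whose exponent grows with $d$. The gain there is statistical rather than computational.

## 6 Conclusion

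We have determined the Rademacher complexity of TRF up to $O(\sqrt{\log D})$ in general, and up to constants for the RBF meta-kernel. This removes the eigenvalue condition of the earlier analysis and identifies when the complexity vanishes. Under the assumptions of Theorem 4, clipped TRF is minimax optimal, including on classes where linear estimators lose a power of $N$.

## Supplementary Material

We use three standard results.

- **Contraction with offsets** (Meir and Zhang 2003). For $L$-Lipschitz functions $\phi_n$ and any offset $o$,
$$\mathbb E\sup_\theta\Big[\sum_n\sigma_n\phi_n(z_n(\theta))+o(\theta)\Big]\le\mathbb E\sup_\theta\Big[L\sum_n\sigma_nz_n(\theta)+o(\theta)\Big].$$
- **Dudley's inequality** (Vershynin 2018, Theorem 8.1.6, integrated). If a class has $\|\cdot\|_N$-norms at most $r$ and covering numbers $\mathcal N(\delta)$, then
$$\big\|\sup_g|P_N[\sigma g]|\big\|_{L^8}\lesssim N^{-1/2}\Big(r+\int_0^r\sqrt{\log\mathcal N(\delta)}\,d\delta\Big).$$
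- **Assouad's lemma** (Tsybakov 2009, Theorem 2.12). If laws indexed by $\{-1,1\}^m$ have Kullback–Leibler divergence at most $1$ between neighbours, then every estimator of the index has worst-case expected Hamming error $\gtrsim m$.

Put $S(\omega)=P_N[\sigma e^{\mathrm i\omega^{\mathrm T}\mathbf x}]$, so that $P_N[\sigma f_a]=\operatorname{Re}P_D[aS]$. Direct expansion gives $\mathbb E|S|^2=1/N$ and $\mathbb E|S|^4\le3/N^2$.

Fix a smooth real function $\vartheta$ that equals $1$ on the unit ball and has compact support in $(-\pi,\pi)^d$. Write $\vartheta(\mathbf x)=\int\Theta(\omega)e^{\mathrm i\omega^{\mathrm T}\mathbf x}d\omega$, where $\Theta$ is a Schwartz function.

### A Majorants for the RBF Meta-Kernel

**Lemma 2.** *Let $\kappa$ be the RBF meta-kernel. There is a sequence $G$ on $\mathbb Z^d$, decaying faster than every power, such that each nonnegative $m\in\ell^2(\mathbb Z^d)$ has an $h_m\in\mathcal H_\kappa$ with*
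$$m_j\le h_m\le(G*m)_j\ \text{ on }Q_j,\qquad\|h_m\|_\kappa\lesssim\|m\|_2.$$
*Moreover, for every $v\in\mathbb R^D$,*
$$\|P_D[v\kappa_\omega]\|_\kappa^2\lesssim\sum_j\big(P_D[|v|\mathbb 1_{Q_j}]\big)^2.$$

*Proof.* Let $c_0=e^{-d/(8l^2)}$, so that $\kappa(\cdot,j)\ge c_0$ on $Q_j$. Set
$$h_m=c_0^{-1}\sum_jm_j\kappa(\cdot,j),\qquad G(k)=c_0^{-1}\sup_{Q_k\times Q_0}\kappa.$$
The pointwise bounds are immediate. For both norm bounds, expand the square and use $\sum_{j,k}z_jz_kG(j-k)\le\|G\|_1\|z\|_2^2$. ∎

**Lemma 3.** *For the RBF meta-kernel, $|S|^2$ has a majorant $h$ with $\mathbb E_\sigma P_Dh\lesssim1/N$ and $\mathbb E_\sigma|h|_\gamma^2\lesssim\chi^2/N^2$.*

*Proof.* Let $m_j=\sup_{Q_j}|S|^2$ on occupied cells and $m_j=0$ elsewhere. Take $h=h_m$. The fundamental theorem of calculus, applied in each coordinate, gives
$$\sup_{Q_j}|S|\le\sum_{k\in\{0,1\}^d}\int_{Q_j}|\partial^kS|.$$
Each $\partial^kS$ is a Rademacher average with coefficients of modulus at most $1$, so its fourth moment is at most $3/N^2$. Hence $\mathbb Em_j^2\lesssim N^{-2}$, and Minkowski's inequality gives $\mathbb E(G*m)_j^2\lesssim N^{-2}$. By Lemma 2,
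$$P_Dh\le\sum_jq_j(G*m)_j,\qquad|h|_\gamma^2\lesssim\sum_jq_j^2(G*m)_j^2+\gamma^2\sum_jm_j^2.$$
Take expectations. ∎

### B Proof of Theorem 1

**Duality.** We first show that
$$\mathcal M(B)=\sup\{P_Du:\ u\ge0,\ \|A(u-1)\|_\kappa\le B\}.\tag{7}$$
If $u$ is feasible and $h$ majorises $1$, then (3) gives $P_Du\le P_D[uh]\le P_Dh+B|h|_\gamma$. So the supremum is at most $\mathcal M(B)$.

Suppose the supremum is finite. Regard it as a problem in $u\ge0$ and $z\in\operatorname{range}A$, $\|z\|_\kappa\le B$, with the linear constraint $A(u-1)=z$. The feasible point $(1,0)$ is interior to this finite-dimensional domain, so a Lagrange multiplier $g\in\operatorname{range}A$ exists (Rockafellar 1970, Theorem 28.2). With $h=(T+\gamma)^{-1}g$, the supremum equals
$$\sup_{u,z}\big\{P_Du-\langle g,A(u-1)-z\rangle_\kappa\big\}=\sup_{u\ge0}P_D[u(1-h)]+P_Dh+B|h|_\gamma.$$
Finiteness forces $h$ to majorise $1$, and the first term is then zero. This proves (7).

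**Part (a).** Inequality (4), with $t=\lambda R$ and $\zeta=1$, gives $P_D|a|\le\sqrt{R\mathcal M(B)}$. The sub-Gaussian maximal inequality, applied to $\pm\operatorname{Re}S(\omega_i)$ and $\pm\operatorname{Im}S(\omega_i)$, gives $\mathbb E\max_i|S(\omega_i)|\le2\sqrt{\log(4D)/N}$. The upper bound follows.

For the lower bound, let $u$ be feasible in (7). Put
$$u'=1+\frac{u-1}{\sqrt2}>0,\qquad Y=P_D[u'|S|^2],\qquad a=\sqrt{\frac R{2Y}}\;u'S^*,$$
with $a=0$ if $Y=0$. Then $\Omega(a)\le\lambda R/2+\Lambda B^2/2=\lambda R$ and $P_D[aS]=\sqrt{RY/2}$.

We have $\mathbb EY=P_Du'/N$ and $\mathbb EY^2\le3(\mathbb EY)^2$. By Hölder's inequality,
$$\mathbb E\sqrt Y\ge\frac{(\mathbb EY)^{3/2}}{(\mathbb EY^2)^{1/2}}\ge\sqrt{\mathbb EY/3}.$$
Since $P_Du'\ge P_Du/\sqrt2$ and $6\sqrt2<9$, we obtain
$$\mathcal R_N(\mathcal W_R)\ge\tfrac13\sqrt{R\,P_Du/N}.\tag{8}$$
Now apply (7).

**Part (b).** For the upper bound, apply (4) with $\zeta=S$ and the majorant of Lemma 3, and then use Jensen's inequality.

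For the lower bound, use (8) with $u=1+Bv/\|Av\|_\kappa$ and the following two choices of $v\ge0$.

1. Take $v=h_q$. Then $P_Dv\ge\|q\|_2^2$, while $\|Av\|_\kappa\le\|h_q\|_\kappa\lesssim\|q\|_2$.
2. Take $v=1/q_j$ on each occupied $Q_j$. Then $P_Dv=J$, while $\|Av\|_\kappa\le\gamma^{-1}\|P_D[v\kappa_\omega]\|_\kappa\lesssim\sqrt J/\gamma$.

In both cases $Av\ne0$, because $\kappa>0$. The better choice gives $P_Du\gtrsim1+B\chi$. ∎

### C Proof of Theorem 2

Compare the minimiser of (2) with the sampled coefficients of $\varphi$. By (1) and (5), the expected minimum of (2) is at most the infimum in the theorem. It remains to bound
$$\mathbb E\sup_{a,\,|b|\le b_0}\big[(P-P_N)\ell(f_a+b,y)-\tfrac12\Omega(a)\big].$$
By symmetrisation and contraction with offsets, this is at most
$$\mathbb E\sup_a\big[2L\operatorname{Re}P_D[aS]-\tfrac12\Omega(a)\big]+2Lb_0/\sqrt N.$$
Take $h$ from Lemma 3. By (4), the last supremum is at most
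$$\sup_{t\ge0}\Big[2L\sqrt{\frac{t\,P_Dh}\lambda}+\frac{2L\,t^{3/4}|h|_\gamma^{1/2}}{\lambda^{1/2}\Lambda^{1/4}}-\frac t2\Big]\lesssim\frac{L^2P_Dh}\lambda+\frac{L^4|h|_\gamma^2}{\lambda^2\Lambda}.$$
Lemma 3 now gives the result.

For the quadratic loss, $\ell(\operatorname{clip}t,y)$ is $2$-Lipschitz and is at most $\ell(t,y)$. Apply the deviation bound above to this clipped loss. For the comparator, unbiasedness and (1) give $\mathbb EQ(f_a+b)\le Q(f^\varphi+b)+V(\varphi)/2D$. ∎

### D Proof of Theorem 3

We first convert spectral tail bounds into entropy bounds. The method is Maurey's sampling argument (Pisier 1981) applied on dyadic blocks, in the manner of Carl (1985) and Ball and Pajor (1990).

**Lemma 4.** *Let $F_1\ge1$ and $Z>0$. Consider the functions $f_a$ such that*
$$P_D[|a|\mathbb 1_{\langle\omega\rangle\ge F}]\le Z\psi(F/F_1)\quad\text{for all }F\in\{1,2,4,\dots\}.$$
*They have a $\|\cdot\|_N$-cover of radius $CZF_1^{-d/2}$ and log-cardinality at most $CF_1^d$.*

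*Proof.* Expand $\vartheta(\mathbf x)e^{\mathrm i\omega^{\mathrm T}\mathbf x}$ in a Fourier series. On the unit ball this gives
$$f_a=\operatorname{Re}\sum_{k\in\mathbb Z^d}\theta_ke^{\mathrm ik^{\mathrm T}\mathbf x},\qquad\theta_k=P_D[a\,\Theta(k-\omega)].$$
For $r\ge0$, let $I_r=\{k:2^r\le\langle k\rangle<2^{r+1}\}$ and $x_r=2^r/F_1$. The rapid decay of $\Theta$ gives
$$\sum_{k\in I_r}|\Theta(k-\omega)|\lesssim\min\{1,(\langle\omega\rangle/2^r)^{1+1/\eta}\}.$$
Group the frequencies dyadically, putting all those with $\langle\omega\rangle\ge2^r$ in one group. Since $\psi(x/y)\le y^{1/\eta}\psi(x)$ for $y\ge1$,
$$\sum_{k\in I_r}|\theta_k|\lesssim Z\sum_{r'=0}^r2^{-(r-r')(1+1/\eta)}\psi(x_{r'})\lesssim Z\psi(x_r).$$
So block $r$ of $f_a$ lies in $CZ\psi(x_r)$ times the convex hull of at most $n_r\asymp F_1^dx_r^d$ atoms. The atoms are zero and the signed sines and cosines, all bounded by $1$.

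For real $m>0$, this convex hull has a cover of radius $\sqrt{2/m}$. If $m<1$, use $\{0\}$. Otherwise use the averages of $\lfloor m\rfloor$ atoms, since independent sampling from a convex combination has mean squared error at most $1/\lfloor m\rfloor$. Counting multisets bounds the log-cardinality by
$$\min\{n_r\log(e+em/n_r),\ m\log(e+en_r/m)\}.$$
Choose $m$ as follows. The last two columns are upper bounds up to constants.

| Block | $m$ | Radius | Log-cardinality |
|---|---|---|---|
| $x_r\le1$ | $F_1^dx_r^{-2-2/\eta}$ | $ZF_1^{-d/2}x_r$ | $F_1^dx_r^d\log(e/x_r)$ |
| $x_r>1$ | $F_1^dx_r^{-\eta}$ | $ZF_1^{-d/2}x_r^{-\eta/2}$ | $F_1^dx_r^{-\eta}\log(ex_r)$ |

Summing the radii and the log-cardinalities over $r$ proves the lemma. ∎

We now prove the theorem, assuming $t_0<\infty$. Write $g=\operatorname{clip}(f_a+b)-f^\star$ and $\xi=y-f^\star(\mathbf x)$, so that $|g|,|\xi|\le2$. All suprema are over $(a,b)$.

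**Step 1: reduction to an offset process.** This step follows the approach of Liang, Rakhlin, and Sridharan (2015). Let $\tilde g$ correspond to the TRF solution. Clipping does not increase the loss, so
$$\mathbb E\big[P_N(\tilde g^2-2\xi\tilde g)+\Omega(\tilde a)\big]\le\inf_{a,b}\{\|f_a+b-f^\star\|_P^2+\Omega(a)\}.$$
Therefore $\mathbb EP\tilde g^2$ is at most twice this infimum, plus
$$\mathbb E\sup\big[Pg^2-\tfrac32P_Ng^2-\Omega\big]+\mathbb E\sup\big[4P_N[\xi g]-\tfrac12P_Ng^2-\Omega\big].\tag{9}$$
We claim that each term is at most $\mathbb EO$, where
$$O=\sup\big[10P_N[\sigma g]-\tfrac12P_Ng^2-\Omega\big].$$

For the first term, Jensen's inequality lets us replace $P$ by an independent sample mean $P_N'$. Write
$$P_N'-\tfrac32P_N=\tfrac54(P_N'-P_N)-\tfrac14(P_N'+P_N).$$
Symmetrisation gives the bound $\mathbb E\sup[\frac52P_N[\sigma g^2]-\frac12P_Ng^2-\Omega]$. Squaring is $4$-Lipschitz on $[-2,2]$, so contraction gives $\mathbb EO$.

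For the second term, condition on the inputs. The variables $4\xi_n$ are independent, centred and lie in $[-10,10]$. The supremum is convex in each of them, so replacing them by $10\sigma_n$ cannot decrease its mean. This proves the claim. From now on the inputs are fixed.

**Step 2: entropy.** Let $t\ge t_0$, and put $U=t^{3/4}t_0^{1/4}$ and $\delta_0=U/\sqrt\varepsilon$. Since $\varepsilon\le t_0\le t$, we have $\delta_0\ge\sqrt t$. If $\Omega(a)\le t$, then (4) gives
$$\big(P_D[|a|\mathbb 1_{\langle\omega\rangle\ge F}]\big)^2\le\frac t\lambda(\sqrt\varepsilon+\sqrt t)\sqrt{c(F)}\le2NU^2\psi(F/F_0)^2.\tag{10}$$
For $y\ge1$ we have $\psi(F/F_0)\le y^{-\eta}\psi(F/(yF_0))$. Lemma 4 with $F_1=yF_0$ therefore gives a cover of radius $C\delta_0y^{-\eta-d/2}$ and log-cardinality at most $CN\varepsilon y^d$. Hence
$$\log\mathcal N(\delta)\lesssim N\varepsilon\,(\delta_0/\delta)^\tau\quad(0<\delta\le\delta_0),\qquad\tau=\frac d{\eta+d/2}<2.\tag{11}$$

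The same estimate holds for the corresponding functions $g$. Indeed, (10) at $F=1$ gives $\|f_a\|_\infty\le\delta_0N^C$, and biases beyond $1+\delta_0N^C$ produce no new clipped functions. As $\delta_0\ge N^{-1/2}$, a $\delta$-grid of biases adds $O(\log N+\log(\delta_0/\delta))$ to the entropy. This is absorbed in (11), because $N\varepsilon\ge\log N$. Clipping does not increase distances.

**Step 3: peeling.** Let $X_t$ be the supremum of $|P_N[\sigma g]|$ subject to $\frac12P_Ng^2+\Omega(a)\le t$, with $X_t=0$ if this set is empty. Dudley's inequality, with $r=\sqrt2\,\delta_0$, and (11) give
$$\|X_t\|_{L^8}\lesssim\sqrt\varepsilon\,\delta_0=t^{3/4}t_0^{1/4}.$$
With $t_k=2^kt_0$,
$$O\le10X_{t_0}+\sum_{k\ge1}(10X_{t_k}-t_k/2)_+.$$
Using $(x-z)_+\le x^8/z^7$ for $x\ge0$ and $z>0$, we conclude that
$$\mathbb EO\lesssim t_0+\sum_{k\ge1}t_0^2/t_k\lesssim t_0.\qquad∎$$

### E Proof of Theorem 4

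The squared error is at most $4$, so we may assume that $N\ge3$ is large enough for $F_0^d\ge\log N$. Note that $\varepsilon=F_0^{-2\alpha}\le F_0^{-2s}$. We apply Theorem 3 conditionally on the frequencies.

**Preliminaries.** Write $f^\star=f^{\varphi_0}$ with $\|\langle\omega\rangle^s\varphi_0\|_{L^p}\le1$. The function $\varphi=\Theta*\varphi_0$ also represents $f^\star$ on the unit ball. Put $\theta_j=\sup_{Q_j}|\varphi|$. For a rapidly decaying sequence $G_1$,
$$\theta_j\le\sum_kG_1(j-k)\|\varphi_0\|_{L^p(Q_k)}.$$
Set $z_j=\sqrt N\,\theta_j(\langle j\rangle/F_0)^s$. The inequality $\langle j\rangle^s\lesssim\langle j-k\rangle^s\langle k\rangle^s$, Young's inequality and (6) give
$$\sum_j(\langle j\rangle^s\theta_j)^p\lesssim1,\qquad\sum_jz_j^p\lesssim F_0^d.\tag{12}$$
Since $p\le2$, also $\sum_j(\langle j\rangle^s\theta_j)^2\lesssim1$.

To prove $\mathbb Et_0\lesssim\varepsilon$, it suffices to show that
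$$\frac{\mathbb E\,c(F)}{\lambda^2N^2}\lesssim\varepsilon\sum_{\nu\in E}(F/F_0)^{-\nu}\tag{13}$$
for a fixed finite set $E\subset(0,\infty)$. Indeed, choose $\eta$ with $E\subset(4\eta,4/\eta)$, and bound the supremum in $t_0$ by the sum over dyadic $F$. That sum converges geometrically on both sides of $F_0$.

**Case (a): approximation.** We have $V(\varphi)\lesssim1$, so the sampling error in (1) is $\lesssim1/D\le\varepsilon$. In $\Omega_\infty$, take $g=h_m$ with $m_j=z_j^{2/3}\mathbb 1_{z_j>1}$. Lemma 2 and $4/3\le p\le2$ give
$$\Omega_\infty(\varphi)\lesssim\frac1N\sum_j\Big(\frac{z_j^2}{1+m_j}+m_j^2\Big)\lesssim\frac1N\sum_j\min(z_j^2,z_j^{4/3})\le\frac1N\sum_jz_j^p\lesssim\varepsilon.$$
By (5), the infimum in Theorem 3 has expectation $\lesssim\varepsilon$.

**Case (a): remainder.** Now let $m$ be the indicator of the occupied cells that meet $\{\langle\omega\rangle\ge F\}$. Then $h=h_m$ is admissible in $c(F)$. By the decay of $G$,
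$$0\le h\le w_j:=C\min\{1,(\langle j\rangle/F)^{2s}\}\quad\text{on }Q_j.$$
Let $\bar q_j=\mathbb Eq_j\asymp\langle j\rangle^{-2s}$. Then $\bar q_jw_j\lesssim\max(\langle j\rangle,F)^{-2s}$. Since $2s>d$,
$$\begin{aligned}
\mathbb E(P_Dh)^2&\le\Big(\sum_j\bar q_jw_j\Big)^2+\frac1D\sum_j\bar q_jw_j^2\lesssim F^{2d-4s}+\frac{F^{d-2s}}D,\\
\mathbb E\|Th\|_\kappa^2&\lesssim\sum_jw_j^2\Big(\bar q_j^2+\frac{\bar q_j}D\Big)\lesssim F^{d-4s}+\frac{F^{d-2s}}D,\\
\gamma^2\,\mathbb E\|h\|_\kappa^2&\lesssim\gamma^2\sum_j\mathbb Em_j\lesssim\gamma^2D\,F^{d-2s}.
\end{aligned}$$
The last line uses that $Q_j$ is occupied with probability at most $D\bar q_j$. Both $1/D$ and $\gamma^2D$ are at most $\lambda=F_0^{-2s}$. Substituting $\Lambda=1/N$ and $\varepsilon=F_0^d/N$ gives (13) with $E=\{2s-d,\ 4s-2d,\ 4s-d\}$.

**Case (b): remainder.** Here $\mathcal H_\kappa$ is the space of polynomials of degree at most $2s$, and $\|\kappa_\omega\|_\kappa=\langle\omega\rangle^{2s}$. The polynomial $h=(\langle\omega\rangle/F)^{2s}$ is admissible in $c(F)$, and
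$$P_Dh+|h|_\gamma\lesssim F^{-2s}P_D\langle\omega\rangle^{4s}.$$
Since $\beta>8s+d$, we have $\mathbb E\langle\omega\rangle^{8s}<\infty$, and hence $\mathbb E\,c(F)\lesssim F^{-4s}/\varepsilon$. As $\lambda N=F_0^{-2s}/\varepsilon$, (13) holds with $E=\{4s\}$.

**Case (b): approximation.** Let $M=\varepsilon^{-1/(2s)}\ge F_0$, and define
$$I=\begin{cases}\{j:\langle j\rangle\le M\},&p=1,\\ \{j:\langle j\rangle\le F_0\}\cup\{j:\langle j\rangle\le M,\ z_j>1\},&p>1.\end{cases}$$
By (12), $\sum_{j\in I}z_j\lesssim F_0^d$. Let $\varphi_I$ be the restriction of $\varphi$ to the cells indexed by $I$.

If $p=1$, then $|f^{\varphi_I}-f^\star|\le\sum_{j\notin I}\theta_j\lesssim M^{-s}=\sqrt\varepsilon$ on the ball. If $p>1$, the density bound and Plancherel's theorem give
$$\|f^{\varphi_I}-f^\star\|_P^2\lesssim\sum_{j\notin I}\theta_j^2\lesssim M^{-2s}+\frac1N\sum_{j:\,z_j\le1}z_j^2\lesssim\varepsilon.$$

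Take $a_i=\varphi_I(\omega_i)/\hat\rho(\omega_i)$. Since $D\ge M^\beta$,
$$V(\varphi_I)\lesssim M^{\beta-2s}\le\varepsilon D,\qquad\int\frac{\langle\omega\rangle^{2s}|\varphi_I|^2}{\hat\rho}\lesssim M^\beta\le D.\tag{14}$$
The first bound and (1) give $\mathbb E\|f_a-f^\star\|_P^2\lesssim\varepsilon$.

It remains to bound $\Omega(a)$. Put
$$Y=P_D[\langle\omega\rangle^s|a|],\qquad Y_0=F_0^{s+d}/\sqrt N=F_0^{d-d/p}\ge1.$$
Then $\mathbb EY\lesssim F_0^sN^{-1/2}\sum_{j\in I}z_j\lesssim Y_0$, and $\operatorname{Var}Y\lesssim1$ by (14). So $\mathbb EY^2\lesssim Y_0^2$. The weights $u=1+|a|\langle\omega\rangle^{-s}/Y_0$ satisfy
$$P_D[|a|^2/u]\le Y_0Y,\qquad\|P_D[(u-1)\kappa_\omega]\|_\kappa\le Y/Y_0.$$

The operator $\mathbb ET$ is positive definite on the finite-dimensional space $\mathcal H_\kappa$, because $\hat\rho>0$. Also $\mathbb E\|T-\mathbb ET\|_{\mathrm{HS}}^2\le\mathbb E\langle\omega\rangle^{8s}/D$. By Chebyshev's inequality, $\|(T+\gamma)^{-1}\|\lesssim1$ outside an event of probability $O(1/D)$. That event contributes $O(\varepsilon)$ to the risk, since the squared error is at most $4$. On its complement,
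$$\Omega(a)\lesssim\lambda Y_0Y+\Lambda Y^2/Y_0^2.$$
The right side has expectation $\lesssim\lambda Y_0^2+\Lambda=2\varepsilon$. Theorem 3 completes the proof. ∎

### F Proof of Theorem 5

For $k\in\{1,\dots,M\}^d$, the functions $e_k(\mathbf x)=\sqrt2\cos(\pi\sqrt d\,k^{\mathrm T}\mathbf x)$ are orthonormal under the input law. On the ball, $\sum_k\theta_ke_k=f^\varphi$ with $\varphi=\sqrt2\sum_k\theta_k\Theta(\cdot-\pi\sqrt d\,k)$. The function $\langle\omega\rangle^s|\Theta(\omega)|$ is integrable, and its lattice translates have a bounded sum. Hölder's inequality therefore gives
$$\|\langle\omega\rangle^s\varphi\|_{L^p}\lesssim M^s\|\theta\|_p.\tag{15}$$
Below, $c>0$ is a sufficiently small constant.

**All estimators.** Take $M=\lceil F_0\rceil$ and $\theta_k=\pm c/\sqrt N$. We have $\sqrt N=F_0^{s+d/p}\ge F_0^d$. Hence these functions are bounded by $1/2$, and by (15) they lie in $\mathcal B_p^s$.

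For sign variables with means $f,f'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most $\frac43(f-f')^2$. Neighbouring sample laws thus have divergence at most $16c^2/3\le1$. Estimate each sign by the sign of the corresponding coefficient of the estimator. Each mistake costs at least $c^2/N$ in squared error, so Assouad's lemma gives risk $\gtrsim M^d/N\ge\varepsilon$.

**Linear estimators.** Take $M=\lceil N^{1/(2s+d)}\rceil$ and $\delta=cM^{-s}$. Let $f^\star=\delta e_k$ with $k$ uniformly distributed. These targets also lie in $\mathcal B_p^s$ and are bounded by $1/2$.

Condition on the inputs and on the estimator's randomness. We may assume that every $g_n$ is in $L^2$, since otherwise the risk is infinite. Put
$$g_{nk}=\langle g_n,e_k\rangle_P,\qquad t_k=\sum_ng_{nk}e_k(\mathbf x_n),$$
so that $t_k^2\le2N\sum_ng_{nk}^2$.

Under target $k$, the squared bias is at least $\delta^2(1-t_k)^2$. Each label has conditional variance at least $3/4$, so by Bessel's inequality the integrated variance is at least $\frac34\sum_{n,k'}g_{nk'}^2$. The risk averaged over $k$ is therefore at least
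$$\sum_k\Big[\frac{\delta^2}{M^d}(1-t_k)^2+\frac{3t_k^2}{8N}\Big]\ge\frac14\min\Big(\delta^2,\frac{3M^d}{8N}\Big)\gtrsim N^{-2s/(2s+d)}.$$
Taking the remaining expectation completes the proof. ∎
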